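\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\cut}{cut}
\newcommand{\Prob}{1\mid\mid\sum U_j}

\title{Minimizing the Number of Late Jobs in Linear Time,\\
Given the Deadline Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Since 1968 it has been known how to minimize the number of late jobs
among $n$ jobs on one machine in $O(n\log n)$ time. Menezes and Plaxton
recently gave a simple implementation of Moore's shortest-job-first
greedy algorithm with this running time. They also showed that the
algorithm is governed by one nested matroid for each processing time,
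and that these matroids can be derived from a polymatroid.

Our main result is a deterministic algorithm that, given the jobs in
deadline order, computes the set returned by Moore's greedy algorithm in
$O(n)$ time. Processing times and deadlines are arbitrary positive
reals, which the algorithm only adds, subtracts, and compares. We first
show that Moore's set is obtained from one vertex of the polymatroid by
a single rounding pass. We then compute this vertex without sorting the
processing times.

Given the deadline order, we also obtain in $O(n)$ time a description of
all maximum-cardinality feasible sets of minimum total processing time.
If the jobs are unsorted and have at most $m$ distinct deadlines, where
$4\leq m\leq n$, our running time is $O(n\log m)$, and we prove a
matching lower bound for linear decision trees.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the problem $\Prob$ consists of $n$ jobs, each with a
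positive processing time and a positive deadline, that are to be run on
one machine from time zero. The goal is to finish as many jobs as
possible by their deadlines. A set of jobs is called feasible if all of
its members can be finished on time. Once the jobs are listed in
earliest-deadline-first (EDF) order, a single pass decides whether a
given set is feasible. We show that the same order suffices to find a
largest feasible set in linear time.

Moore~\cite{Moore68} solved the problem with a greedy algorithm, which
examines the jobs in shortest-job-first (SJF) order and accepts each job
that keeps the accepted set feasible. Its output has the least total
processing time among the largest feasible sets~\cite{LinWang07}.
Moore's paper also contains the Moore--Hodgson algorithm, which scans in
EDF order and discards a longest job whenever a deadline is missed. With
a heap, this takes $O(n\log n)$ time. Zhao and Yuan reached the same
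bound with a backward preemptive rule~\cite{ZhaoYuan19}, and again with
an amortized implementation of the greedy algorithm~\cite{ZhaoYuan21}.

Our starting point is the work of Menezes and Plaxton~\cite{MP26}. They
implement each step of the greedy algorithm in worst-case $O(\log n)$
time. They also prove that the choices available within a tier, that is,
among the jobs of one processing time, form a nested matroid. Finally,
they introduce a polymatroid rank function $r$, and recover each tier
matroid from $r$ by contracting the shorter accepted jobs.

All of these algorithms take $\Omega(n\log n)$ time in the worst case
even if the EDF order is supplied, because they sort the processing
times. The greedy algorithm does so explicitly, and the two heap-based
algorithms do so on suitable inputs with a common deadline. For weighted
jobs of \emph{unit} length, the analogous sort can be avoided.
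Berendsohn, Gorbachev, and Kozma~\cite{BGK26}, and independently
G\"orgens~\cite{Gorgens}, solve that problem in linear time using
Chazelle's soft heap~\cite{Chazelle00}. The reduction in~\cite{BGK26}
relies on knowing the sequence of heap operations in advance. With
general processing times this sequence is not known, since whether the
Moore--Hodgson algorithm discards a job depends on the lengths of the
jobs discarded before.

This leaves two questions. Must the processing times be sorted? And can
the greedy decisions be read directly from the polymatroid, without
first knowing which shorter jobs were accepted? Our answer to the second
question leads to our answer to the first.

{\bf Our contributions.} First, we prove a rank rule for the greedy
algorithm (Theorem~\ref{thm:rule}). A job is accepted exactly when its
processing time, added to the work accepted so far, is at most the rank
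of the set of \emph{all} jobs examined up to and including it. These
ranks do not depend on earlier decisions. It follows that the greedy
output is a simple rounding of one vertex of the polymatroid
(Corollary~\ref{cor:round}).

Second, and this is our main result, we compute the greedy output in
deterministic $O(n)$ time when the jobs are given in EDF order
(Theorem~\ref{thm:main}). Real numbers are only added, subtracted, and
compared. To our knowledge, no $o(n\log n)$ bound was known in this
setting. The result holds for any tie-breaking rule that can be
evaluated in constant time. It therefore extends to Lawler's weighted
problem~\cite{Lawler76}, in which shorter jobs have no smaller weights,
and this problem contains the unit-length problem mentioned above.

The vertex that we round is an optimal solution of the usual linear
relaxation, for which $O(n\log n)$-time algorithms are
known~\cite{PVW88,HPVW95}. To compute it faster we borrow an idea
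from~\cite{BGK26,Gorgens}: an item that survives uncorrupted in a soft
heap would also survive in an exact heap. Unequal processing times
create two further obstacles. One corrupted long job can displace many
short jobs, and almost every job may be fractional at the vertex, in
which case few jobs can be eliminated. We handle the first obstacle by a
sampling step, and the second by compressing the fractional jobs, which
turn out to be sorted already.

Third, we show that the tier matroids of~\cite{MP26} offer a choice only
on pairwise disjoint intervals of the EDF order. Given that order, two
runs of our algorithm describe all greedy outputs, over all tie-breaking
rules, in $O(n)$ time (Theorem~\ref{thm:all}).

Finally, we determine the cost of not knowing the EDF order. With at
most $m$ distinct deadlines, $4\leq m\leq n$, our method takes
$O(n\log m)$ time, and every linear decision tree needs depth
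$\Omega(n\log m)$ (Theorem~\ref{thm:lower}). So in our model the
assumption on the input order cannot be dropped from the linear bound.

Section~\ref{sec:prelims} fixes notation and collects facts about the
polymatroid. Section~\ref{sec:rule} proves the rank rule, and
Section~\ref{sec:fast} presents the linear-time algorithm.
Section~\ref{sec:matroid} describes the family of all greedy outputs.
Section~\ref{sec:lower} treats unsorted deadlines, and
Section~\ref{sec:concs} concludes.

\section{Preliminaries}
\label{sec:prelims}

We write $[t]=\{1,\ldots,t\}$, with $[0]=\emptyset$, and
$x(X)=\sum_{i\in X}x_i$. An \emph{instance} consists of jobs
$1,\ldots,n$, processing times $p_i>0$, deadlines
$0\leq d_1\leq\cdots\leq d_n$, and distinct keys from a totally ordered
set. We put $d_0=0$, and we write $i\prec j$ if $i$ has a smaller key
than $j$. Zero deadlines are allowed because they arise in subproblems.
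A \emph{predecessor} of $j$ is a job $i\prec j$, and an \emph{initial
set} is a possibly empty prefix of the order $\prec$. We charge unit
time for adding, subtracting, or comparing two reals, for comparing two
keys, and for the usual operations on $O(\log n)$-bit indices.

A set $X$ is feasible if and only if $p(X\cap[t])\leq d_t$ for all $t$.
The order $\prec$ is \emph{SJF} if $i\prec j$ implies $p_i\leq p_j$; for
example, a key may be a processing time paired with a tie-breaker. For
an SJF order, the \emph{greedy set} is the set accepted by Moore's
greedy algorithm when it examines the jobs in the order $\prec$.

For $X\subseteq[n]$ and $0\leq t\leq n$, define
\[
\cut(X,t)=d_t+p(X\setminus[t]),
\qquad
r(X)=\min_{0\leq t\leq n}\cut(X,t).
\]
This is the rank function of~\cite[Theorems~2 and~4]{MP26}. It is
submodular, because
$\cut(X,t)+\cut(Y,u)\geq\cut(X\cap Y,t)+\cut(X\cup Y,u)$ whenever
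$t\leq u$. Let $\tau(X)$ be the least $t$ with $\cut(X,t)=r(X)$.

A vector $x$ is \emph{admissible} if $0\leq x_i\leq p_i$ for all $i$ and
$x([t])\leq d_t$ for all $t$. An index $t$ is \emph{tight} for $x$ if
$x([t])=d_t$; thus $0$ is always tight. For admissible $x$, the three
terms on the right of the identity
\begin{equation}
\label{eq:gap}
\cut(X,t)-x(X)
=\bigl(d_t-x([t])\bigr)+x([t]\setminus X)+(p-x)(X\setminus[t])
\end{equation}
are nonnegative, and so $x(X)\leq r(X)$.

The \emph{greedy vector} $x^*$ of an instance is obtained from the zero
vector by raising the coordinates one at a time, in the order $\prec$,
each as far as admissibility permits. Here $\prec$ need not be SJF. We
call job $i$ \emph{full} if $x^*_i=p_i$, \emph{empty} if $x^*_i=0$, and
\emph{partial} otherwise. Part~(a) of the next lemma is a case of
Edmonds' greedy theorem~\cite{Edmonds70}.

\begin{lemma}
\label{lem:basic}
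The following statements hold in every instance.
\begin{enumerate}
\item[(a)] We have $x^*(L)=r(L)$ for every initial set $L$. Moreover,
$x^*$ is the unique admissible vector that maximizes $x(L)$ for all
initial sets $L$ simultaneously.
\item[(b)] If $i<j$, $j\prec i$, and $i$ is not empty, then $j$ is full.
\item[(c)] For an initial set $L$, the index $\tau(L)$ is the least $t$
that is tight for $x^*$ and such that all jobs of $L\setminus[t]$ are
full. In particular, $\tau(L)$ is nondecreasing in $L$. All jobs of
$[\tau(L)]\setminus L$ are empty.
\item[(d)] For every set $X$, either $\tau(X)=0$ or $\tau(X)\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
If job $j$ is not full, then some index $t\geq j$ is tight from the
moment $j$ has been processed. After that moment no coordinate in $[t]$
can be raised, which proves~(b).

For~(a), let $x$ be the vector just after $L$ has been processed, and
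let $t$ be its largest tight index. By the observation above, all jobs
of $L\setminus[t]$ are full. Hence the right side of~\eqref{eq:gap}
vanishes for $X=L$, and $x^*(L)=x(L)=\cut(L,t)\geq r(L)$. No admissible
vector exceeds $r(L)$ on $L$, so equality holds and $x^*$ is a
maximizer. Uniqueness holds because a vector is determined by its sums
over the initial sets.

By~(a) and~\eqref{eq:gap}, we have $\cut(L,t)=r(L)$ if and only if $t$
is tight for $x^*$, the jobs of $L\setminus[t]$ are full, and the jobs
of $[t]\setminus L$ are empty. The third condition is preserved when $t$
decreases. So the least index satisfying the first two conditions
satisfies all three, which proves~(c).

For~(d), note that $\cut(X,t-1)\leq\cut(X,t)$ if $t\geq1$ and
$t\notin X$.
\end{proof}

We often fix some coordinates and solve for the others. Let
$Q\subseteq[n]$, and let $z$ be an admissible vector that vanishes on
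$Q$. The \emph{restriction to $Q$ given $z$} is the instance whose jobs
are those of $Q$, with the same relative order, processing times, and
keys, and with deadlines
\[
d'_i=\min_{t\geq i}\bigl(d_t-z([t])\bigr)\qquad(i\in Q).
\]
These deadlines are nonnegative and nondecreasing, and they can be
computed in $O(n)$ time. A vector $y$ on $Q$ is admissible for the
restriction if and only if $y+z$ is admissible for the original
instance.

\begin{lemma}
\label{lem:restrict}
Let $y$ be the greedy vector of the restriction to $Q$ given $z$.
\begin{enumerate}
\item[(a)] If $z$ agrees with $x^*$ outside $Q$, then $y$ agrees with
$x^*$ on $Q$.
\item[(b)] If every $j\notin Q$ satisfies $z_j=p_j$ or $z_j=x^*_j=0$,
then $y_i\leq x^*_i$ for all $i\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case~(a), the part of $x^*$ on $Q$ is admissible for the restriction
and maximizes the sum over each of its initial sets. It therefore equals
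$y$, by Lemma~\ref{lem:basic}(a).

For~(b), let $F=\{j\notin Q\mid z_j=p_j\}$, and let $D$ consist of the
other jobs outside $Q$. Fix $i\in Q$, and let $L$ be the set of its
predecessors outside $D$. The jobs of $D$ are empty, so moving them to
the end of the order does not affect the other coordinates of $x^*$.
Thus $x^*_i=r(L+i)-r(L)$. Now also move $F$ to the front of the order.
Since $z$ is admissible, the jobs of $F$ become full, and the jobs of
$Q$ then receive the values $y$. Thus $y_i=r((L\cup F)+i)-r(L\cup F)$,
which is at most $x^*_i$ by submodularity.
\end{proof}

\section{A Rank Rule for the Greedy Algorithm}
\label{sec:rule}

Menezes and Plaxton show that a job $j$ can be added to the accepted set
$X$ exactly when $r(X+j)=p(X+j)$~\cite[Corollary~3]{MP26}. Under an SJF
order, we may include the rejected jobs in the argument of $r$.

\begin{theorem}[Rank rule]
\label{thm:rule}
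Suppose that $\prec$ is SJF. Let $L$ be the set of predecessors of a job
$j$, and let $X$ be the set of accepted jobs of $L$. Then the greedy
algorithm accepts $j$ if and only if
\[
p(X)+p_j\leq r(L+j).
\]
\end{theorem}
\begin{proof}
If $j$ is accepted, then the vector that equals $p$ on $X+j$ and zero
elsewhere is admissible. Its sum over $L+j$ is $p(X)+p_j$, so the
inequality holds.

Suppose that $j$ is rejected. Let $k$ be the rejected job of $L+j$ with
the largest index, and let $X'\subseteq X$ be the set accepted before
$k$ was examined. Since $X'$ is feasible and $X'+k$ is not, there is an
index $t\geq k$ such that
\[
d_t<p(X'\cap[t])+p_k\leq p(X\cap[t])+p_j.
\]
By the choice of $k$, every job of $(L+j)\setminus[t]$ belongs to $X$.
Hence $r(L+j)\leq d_t+p(X\setminus[t])<p(X)+p_j$.
\end{proof}

\begin{corollary}[Rounding]
\label{cor:round}
Suppose that $\prec$ is SJF. The following $O(n)$-time procedure
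computes the greedy set from $x^*$. Accept the full jobs and reject the
empty jobs. Set $e=0$, and visit the partial jobs in order of index. At
job $j$, add $x^*_j$ to $e$. If now $e\geq p_j$, accept $j$ and subtract
$p_j$ from $e$; otherwise reject $j$.
\end{corollary}
\begin{proof}
First apply the stated update to all jobs, in the order $\prec$. We
claim that just before job $j$ we have $e=x^*(L)-p(X)$, with $L$ and $X$
as in Theorem~\ref{thm:rule}. Given the claim for $j$, the test
$e+x^*_j\geq p_j$ is the rank rule, by Lemma~\ref{lem:basic}(a). So the
decision on $j$ is correct, and the claim holds for the next job.

We also have $0\leq e<p_j$ just before job $j$. Indeed, this is true
initially, either outcome of the update leaves $e$ in $[0,p_j)$, and the
next job is no shorter than $j$. Consequently full jobs are accepted,
empty jobs are rejected, and neither kind changes $e$. It remains to
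note that on the partial jobs the order $\prec$ agrees with the order of
the indices, by Lemma~\ref{lem:basic}(b).
\end{proof}

For example, let $p=(3,4,5)$ and $d=(2,5,8)$. Then $x^*=(2,3,3)$, so all
three jobs are partial. The values of $e$ at the three tests are $2$,
$5$, and $4$, and only the second job is accepted.

\section{Linear-Time Implementation}
\label{sec:fast}

It remains to compute $x^*$ for an SJF order. Our recursion merges jobs,
which can destroy the SJF property, so we work with a weaker one. For an
integer $W\geq1$, an instance has \emph{spread at most $W$} if
$i\prec j$ implies $p_i\leq Wp_j$. An SJF instance has spread at
most~$1$, and a bound on the spread is inherited by restrictions.

Section~\ref{sec:soft} computes an approximation to $x^*$.
Section~\ref{sec:sorted} reduces any nearly sorted instance to much
smaller instances. Section~\ref{sec:recursion} uses the approximation to
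reduce a general instance to two nearly sorted ones.

\subsection{A Backward Pass with a Soft Heap}
\label{sec:soft}

We use the following properties of the soft
heap~\cite{Chazelle00,KTZ13}. It is a deterministic comparison-based
structure with a parameter $0<\varepsilon\leq1/2$. Each stored item has
a \emph{current key}, which starts as its true key and may be increased
by the heap, but is never decreased. An item whose key has been
increased is \emph{corrupted}. One can insert an item, find an item of
least current key, and delete the item found. If at most $n$ items are
inserted, then at most $\varepsilon n$ of the items stored at any one
time are corrupted. A sequence of $O(n)$ operations, followed by a
traversal listing the stored items and their current keys, takes
$O(n\log(1/\varepsilon))$ time.

The next lemma runs the backward rule for preemptive late
work~\cite{HPVW95} on a soft heap. Its inequality $x^*_i\leq\tilde x_i$
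is a fractional counterpart of~\cite[Lemma~2.2]{BGK26}.

\begin{lemma}
\label{lem:soft}
Given an instance and $0<\varepsilon\leq1/2$, we can compute in
$O(n\log(1/\varepsilon))$ time an admissible vector $\tilde x$ and a
partition of $[n]$ into sets $A$, $C$, $D$, and $K$ such that
\begin{enumerate}
\item[(a)] $|K|\leq\varepsilon n$, and $\tilde x_i=p_i$ for all
$i\in A$;
\item[(b)] $i\prec j$ for all $i,j\in C$ with $i<j$;
\item[(c)] $x^*_i\leq\tilde x_i$ for all $i\in C$, and
$x^*_i=\tilde x_i=0$ for all $i\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $\tilde x=0$ and perform steps $t=n,\ldots,1$. Step $t$
inserts job $t$ into the soft heap and receives a budget of
$d_t-d_{t-1}$. While the budget is positive and the heap is nonempty, it
finds a job $i$ of least current key and \emph{serves} it. This means
transferring as much budget to $\tilde x_i$ as the bound
$\tilde x_i\leq p_i$ allows, and deleting $i$ if the bound is reached.
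Each service deletes a job or ends a step, so there are $O(n)$ heap
operations. The jobs of $[t]$ are served only in steps $t,\ldots,1$,
whose budgets sum to $d_t$. Hence $\tilde x$ is admissible.

Let $A$ be the set of deleted jobs, and let $K$ be the set of corrupted
jobs left in the heap. Put each other job $i$ in $C$ if $\tilde x_i>0$,
and in $D$ otherwise. Then~(a) holds, and the jobs of $C\cup D$ were
never corrupted. If $i<j$ belong to $C$, then $j$ was in the heap when
$i$ was served. This gives~(b).

For~(c), fix $i\in C\cup D$, and let $L$ be its set of predecessors.
Call a step \emph{busy} if its entire budget, possibly zero, is spent on
jobs whose current keys at the time of service are at most the key of
$i$. Steps $i,\ldots,1$ are busy, since $i$ is in the heap throughout.
Let $t\geq i$ be the largest index such that steps $t,\ldots,1$ are all
busy.

No job with index above $t$ is served in steps $t,\ldots,1$. This is
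clear if $t=n$. Otherwise step $t+1$ is not busy. So at some moment
after the insertion of job $t+1$, every job with index above $t$ has
either been deleted or has a current key greater than the key of $i$.
This remains true afterwards, so a later busy step cannot serve such a
job.

Now let $0\leq u<i$. Steps $t,\ldots,u+1$ spend a total of $d_t-d_u$,
all of it on jobs of $L+i$ with indices in $[t]\setminus[u]$. Therefore
\[
d_t-d_u\leq p\bigl(L\cap([t]\setminus[u])\bigr)+\tilde x_i,
\]
that is, $\cut(L+i,t)\leq\cut(L,u)+\tilde x_i$. For $u\geq i$ we have
$\cut(L+i,u)=\cut(L,u)$. Together these give
$r(L+i)\leq r(L)+\tilde x_i$, and so $x^*_i\leq\tilde x_i$.
\end{proof}

\subsection{Nearly Sorted Instances}
\label{sec:sorted}

Fix the constant $b=64$. Suppose that the jobs are divided into $g$
\emph{blocks}, each consisting of at most $b$ consecutive jobs. Blocks
with no jobs are allowed. A set $Z$ is \emph{ascending} if $i\prec j$
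whenever $i,j\in Z$ and the block of $i$ comes before the block of $j$.

We split the instance at tight indices, as in the standard decomposition
method for polymatroids~\cite{Fujishige05}. The point of the next lemma
is that one small auxiliary instance locates many such indices at once.

\begin{lemma}
\label{lem:sorted}
Suppose that we are given an instance of spread at most $W$, a division
into $g\geq1$ blocks, and disjoint ascending sets $Z_1$ and $Z_2$ that
together contain all but $s$ jobs. Then $x^*$ can be computed in $O(g)$
time, plus the time to compute the greedy vectors of instances of spread
at most $bW$ that have at most $3s+4g$ jobs in total.
\end{lemma}
\begin{proof}
Note that $n\leq bg=O(g)$. Sort $Z=Z_1\cup Z_2$ by key. This takes
$O(g)$ time: sort each of $Z_1$ and $Z_2$ within blocks, concatenate,
and merge the two lists. Cut the sorted list into $h\leq g$ \emph{cells}
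of $b$ jobs each, except that the last cell may be smaller. For
$1\leq a\leq h$, let $\lambda_a$ be the largest key in cell $a$, and let
$L_a$ be the initial set of all jobs with keys at most $\lambda_a$. We
do not construct these sets, but we can test membership with one
comparison. Our first aim is to find all of the indices $\tau(L_a)$.

\emph{The merged instance.} A \emph{cluster} is either a nonempty
intersection of a block with a cell, or a single job outside $Z$. When
$Z_1$ is listed by key, both the block number and the cell number are
nondecreasing. So $Z_1$ meets at most $g+h\leq2g$ clusters, and the same
holds for $Z_2$. Hence there are at most $s+4g$ clusters.

The merged instance has one job for each cluster $G$. Its processing
time is $p(G)$, and its key is the largest key in $G$. The clusters are
listed block by block, and by key within a block. For a nonempty block
$B$ and $X\subseteq B$, put
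\[
r_B(X)=\min_{t\in B}\cut(X,t).
\]
If the clusters of $B$ are $G_1\prec\cdots\prec G_q$, then $G_j$
receives the deadline $r_B(G_1\cup\cdots\cup G_j)$. The function $r_B$
is monotone, and its values lie between the first and last deadlines of
$B$. So the new deadlines are nonnegative and nondecreasing. The
construction takes constant time per block.

If $G\prec G'$ are clusters and $j$ has the largest key in $G'$, then
every job of $G$ is a predecessor of $j$. Thus
$p(G)\leq bWp_j\leq bWp(G')$, and the merged instance has spread at most
$bW$.

\emph{Locating the indices.} Fix $a$ and write $L=L_a$. This set is the
union of the clusters with keys at most $\lambda_a$, which form an
initial set $L^\circ$ of the merged instance. Write $\cut^\circ$ and
$\tau^\circ$ for the functions $\cut$ and $\tau$ of that instance. We
claim that $\tau(L)$ and $\tau^\circ(L^\circ)$ are both zero or belong
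to the same block.

Consider a block $B$ with clusters $G_1\prec\cdots\prec G_q$. We have
$L\cap B=G_1\cup\cdots\cup G_k$ for some $k\geq0$. Let $\omega$ be the
total processing time of the jobs of $L$ in later blocks. At the index
of $G_j$, the value of $\cut^\circ(L^\circ,\cdot)$ is
\begin{equation}
\label{eq:merged}
r_B(G_1\cup\cdots\cup G_j)+\sum_{j<l\leq k}p(G_l)+\omega
\;\geq\;r_B(L\cap B)+\omega
\;=\;\min_{t\in B}\cut(L,t).
\end{equation}
The inequality follows from monotonicity if $j\geq k$, and from
$r_B(X\cup Y)\leq r_B(X)+p(Y)$ if $j<k$. It is an equality if $j=k$.
Also, $\cut^\circ(L^\circ,0)=\cut(L,0)$. Hence every value of
$\cut^\circ(L^\circ,\cdot)$ is at least $r(L)$, and the claim follows if
$\tau(L)=0$. Otherwise Lemma~\ref{lem:basic}(d) shows that the block of
$\tau(L)$ has $k\geq1$, so the value $r(L)$ is attained in this block of
the merged instance. By~\eqref{eq:merged} and the minimality of
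$\tau(L)$, it is attained neither in an earlier block nor at index zero.
This proves the claim.

Compute the greedy vector of the merged instance. For each index $u$ of
that instance, determine whether $u$ is tight, and find the least key
$\mu_u$ of a job after $u$ that is not full, with $\mu_u=\infty$ if
there is none. By Lemma~\ref{lem:basic}(c), $\tau^\circ(L_a^\circ)$ is
the least tight $u$ with $\mu_u>\lambda_a$. Since the keys $\lambda_a$
increase, one forward scan finds these indices for all $a$. For each
$a$, we now either know that $\tau(L_a)=0$ or know its block $B$. For
$t\in B$, the difference $\cut(L_a,t)-\cut(L_a\cap B,t)$ does not depend
on $t$. So we find $\tau(L_a)$ in constant time by inspecting $B$.

\emph{Splitting the instance.} Put $t_a=\tau(L_a)$ for $1\leq a\leq h$.
Also put $t_0=0$, $L_0=\emptyset$, $t_{h+1}=n$, and $L_{h+1}=[n]$. By
Lemma~\ref{lem:basic}(c), the intervals $J_a=[t_a]\setminus[t_{a-1}]$,
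$1\leq a\leq h+1$, partition the jobs, and $t_0,\ldots,t_h$ are tight
for $x^*$.

Regard $J_a$ as an instance with deadlines $d_t-d_{t_{a-1}}$. The part
of $x^*$ on $J_a$ is admissible for it, because $t_{a-1}$ is tight.
Conversely, replacing this part by any admissible vector for $J_a$ keeps
$x^*$ admissible. This is clear for the constraints up to $t_a$. Later
constraints exist only if $a\leq h$, and then the replacement has total
at most $d_{t_a}-d_{t_{a-1}}=x^*(J_a)$. By Lemma~\ref{lem:basic}(a), the
greedy vector of $J_a$ is therefore the part of $x^*$ on $J_a$.

By Lemma~\ref{lem:basic}(c), the jobs of $J_a\cap L_{a-1}$ are full and
the jobs of $J_a\setminus L_a$ are empty. By
Lemma~\ref{lem:restrict}(a), it remains to solve the restriction of
$J_a$ to
\[
P_a=J_a\cap(L_a\setminus L_{a-1}),
\]
given these known values. All of these restrictions are built in
$O(n+h+1)=O(g)$ time, and they have spread at most $W$. The jobs of
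$P_a\cap Z$ lie in one cell, so $|P_a|\leq b+|P_a\setminus Z|$. If
$|P_a|\leq2b$, we solve the restriction directly in constant time.
Otherwise $|P_a|<2|P_a\setminus Z|$. The restrictions of the second kind
thus have at most $2s$ jobs in total. Adding the size of the merged
instance gives the bound $3s+4g$.
\end{proof}

\subsection{The Recursion}
\label{sec:recursion}

The following procedure takes an instance together with a bound $W$ on
its spread, and returns $x^*$. If $n\leq2b$, it works directly from the
definition. Otherwise it divides the jobs into $g=\lceil n/b\rceil$
blocks and performs four steps. A restriction inherits its blocks from
this division. The instances produced by Lemma~\ref{lem:sorted} are
solved recursively, with the bound $bW$.

\begin{enumerate}
\item \emph{Approximate.} Apply Lemma~\ref{lem:soft} with
$\varepsilon=1/(2b^2W)$ to obtain $\tilde x$, $A$, $C$, $D$, and $K$.

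\item \emph{Sample.} In each block that meets $A$, call the job of $A$
with the largest key the \emph{leader}. Let $R$ be the set of leaders,
and put $Q=C\cup K\cup R$. Form the restriction to $Q$ given the vector
that equals $p$ on $A\setminus R$ and zero elsewhere. Compute its greedy
vector $y$ by Lemma~\ref{lem:sorted}, with $Z_1=C$ and $Z_2=\emptyset$.

\item \emph{Filter.} Call a leader $i$ \emph{good} if $y_i>0$, and
\emph{bad} otherwise. Let $K'$ consist of the jobs of $A$ in blocks with
bad leaders. Let $F$ consist of the jobs $j\in A\setminus K'$ such that
$j\prec i$ for some good leader $i$ of an earlier block. Put
$C'=A\setminus(K'\cup F)$.

\item \emph{Finish.} Form the restriction to $C\cup C'\cup K\cup K'$
given the vector that equals $p$ on $F$ and zero elsewhere. Compute its
greedy vector by Lemma~\ref{lem:sorted}, with $Z_1=C$ and $Z_2=C'$.
Return this vector, extended by $p$ on $F$ and by zero on $D$.
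\end{enumerate}

\begin{lemma}
\label{lem:correct}
If the recursive calls return correct answers, then $y_i\leq x^*_i$ for
all $i\in Q$, and the procedure returns $x^*$.
\end{lemma}
\begin{proof}
The vectors fixed in Steps~2 and~4 are at most $\tilde x$, so they are
admissible. The set $C$ is ascending by Lemma~\ref{lem:soft}(b), so
Step~2 computes $y$ correctly. The jobs of $D$ are empty by
Lemma~\ref{lem:soft}(c). Hence Lemma~\ref{lem:restrict}(b) gives
$y_i\leq x^*_i$ on $Q$.

In particular, no good leader is empty. By Lemma~\ref{lem:basic}(b),
every job of $F$ is full. Next, let $i,j\in C'$, with $i$ in an earlier
block than $j$. The leader $\ell$ of the block of $i$ is good, and
$i\preceq\ell$. Since $j\notin F$, we have $\ell\prec j$. Thus $C'$ is
ascending, and Lemma~\ref{lem:sorted} applies in Step~4. The values
fixed in that step agree with $x^*$, so Lemma~\ref{lem:restrict}(a)
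completes the proof.
\end{proof}

The bound on the spread enters through the next lemma. It limits the
number of leaders that the corrupted jobs can displace.

\begin{lemma}
\label{lem:bad}
There are at most $W|K|$ bad leaders.
\end{lemma}
\begin{proof}
The vector fixed in Step~2 agrees with $\tilde x$ outside $Q$. So the
part of $\tilde x$ on $Q$ is admissible for the restriction. By
Lemma~\ref{lem:basic}(a), the sum of $y_i-\tilde x_i$ over each initial
set of $Q$ is nonnegative.

For $i\in Q$, let $u_i=\min\{p_j\mid j\in Q,\ i\preceq j\}$. Then
$u_i\leq p_i\leq Wu_i$, and the positive numbers $1/u_i$ are
nonincreasing along $\prec$. Summation by parts gives
\[
\sum_{i\in Q}\frac{y_i-\tilde x_i}{u_i}\geq0.
\]
A job of $K$ contributes at most $p_i/u_i\leq W$ to this sum. A job of
$C\cup R$ contributes at most zero, since
$y_i\leq x^*_i\leq\tilde x_i$. A bad leader contributes
$-p_i/u_i\leq-1$. The lemma follows.
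\end{proof}

\begin{theorem}[Linear time]
\label{thm:main}
Given $n$ jobs in EDF order, and any SJF order specified by keys that
can be compared in constant time, the greedy set can be computed
deterministically in $O(n)$ time. In particular, for jobs given in EDF
order, $\Prob$ can be solved in $O(n)$ time.
\end{theorem}
\begin{proof}
Consider a call on $n>2b$ jobs with spread bound $W$. In Step~2, the
number of jobs outside the ascending sets is $|K|+|R|\leq2g$. In Step~4,
by Lemma~\ref{lem:bad}, this number is
\[
|K|+|K'|\leq(1+bW)|K|\leq2bW\varepsilon n=n/b\leq g.
\]
By Lemma~\ref{lem:sorted}, the recursive calls of these two steps have
at most $10g$ and $7g$ jobs, respectively. Since $g<3n/(2b)$ and $b=64$,
we have $17g<n/2$. Induction on $n$ and Lemma~\ref{lem:correct} now show
that the procedure terminates and returns $x^*$.

Step~3 is a single scan that maintains the largest key of a good leader
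seen so far. Hence, apart from its recursive calls, the call takes
$O(n\log(2W))$ time.

We start with $W=1$. The calls at depth $k$ have at most $n/2^k$ jobs in
total, and their spread bound is $b^k$. (As $k\leq\log_2n$, this bound
has $O(\log n)$ bits.) The total time is
\[
O\Bigl(\sum_{k\geq0}\frac{n}{2^k}\,(k+1)\Bigr)=O(n).
\]
Corollary~\ref{cor:round} turns $x^*$ into the greedy set. Running this
set in EDF order, followed by the other jobs, is an optimal
schedule~\cite{Moore68}.
\end{proof}

\begin{corollary}
\label{cor:variants}
For jobs given in EDF order, each of the following can be computed in
$O(n)$ time.
\begin{enumerate}
\item[(a)] A feasible set of a prescribed attainable cardinality $k$
with minimum total processing time.
\item[(b)] A feasible set of maximum weight, provided that the weights
are nonnegative and that $p_i<p_j$ implies $w_i\geq w_j$.
\end{enumerate}
\end{corollary}
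\begin{proof}
By~\cite[Lemma~4.2]{MP26}, the first $k$ jobs accepted by the greedy
algorithm solve~(a). They are the $k$ jobs of the greedy set with the
smallest keys, and linear-time selection~\cite{BFPRT73} finds them.

For~(b), break ties in processing time in favor of larger weight, and
let $X$ be the greedy set. For each initial set $L$, the set $X\cap L$
is the greedy set of $L$, and so it is a largest feasible subset of $L$.
The weights are nonincreasing along $\prec$. Hence the weight of any set
$Y$ is a fixed nonnegative combination of the numbers $|Y\cap L|$, and
$X$ maximizes each of these numbers over the feasible sets.
\end{proof}

\section{The Matroid of Greedy Outputs}
\label{sec:matroid}

In this section all deadlines are positive. Call a set \emph{optimal} if
it is a largest feasible set and, subject to this, has minimum total
processing time. We use the following results of Menezes and Plaxton.
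The optimal sets are exactly the greedy sets over all SJF orders. Each
tier carries a matroid, and a set is optimal if and only if it meets
every tier in a base~\cite[Lemmas~4.2, 4.3, and~5.1]{MP26}. Independence
in a tier matroid is defined by upper bounds on the number of jobs in
prefixes of the EDF order~\cite[Theorem~1 and Section~6.2]{MP26}. Within
a tier, Moore's algorithm acts as the matroid greedy
algorithm~\cite[Corollary~7]{MP26}.

We now describe the direct sum of these matroids without grouping the
jobs into tiers. Let $X^-$ and $X^+$ be the greedy sets obtained by
breaking ties in favor of smaller and larger indices, respectively. Let
$\Delta$ be their symmetric difference. For each tier $E$ that meets
$\Delta$, let $J_E$ be the smallest interval of indices containing
$E\cap\Delta$. Let $U$ be the union of the sets $E\cap J_E$ over these
tiers.

\begin{theorem}
\label{thm:all}
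The intervals $J_E$ are pairwise disjoint, and they appear in increasing
order of processing time. A set $X$ is optimal if and only if
$X\setminus U=X^-\setminus U$ and
\begin{equation}
\label{eq:between}
|X^+\cap[t]|\leq|X\cap[t]|\leq|X^-\cap[t]|\qquad(0\leq t\leq n).
\end{equation}
For jobs given in EDF order, $X^-$, $X^+$, and $U$ can be computed in
$O(n)$ time.
\end{theorem}
\begin{proof}
Let $i,j\in\Delta$ with $p_i<p_j$. Bases of different tiers can be
chosen independently, so some optimal set contains $j$ and omits $i$. If
$j<i$, then replacing $j$ by $i$ would preserve feasibility and reduce
the total processing time. Hence $i<j$, which proves the first
assertion. It also shows that jobs of equal processing time are
consecutive in $\Delta$. So after two applications of
Theorem~\ref{thm:main}, linear scans find the intervals and $U$.

Fix a tier $E$ and put $B^\pm=X^\pm\cap E$. By the matroid greedy
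property, $|B^-\cap[t]|$ is the rank of $E\cap[t]$ in the tier matroid,
and $|B^+\setminus[t]|$ is the rank of $E\setminus[t]$. Thus every base
$B$ satisfies
\begin{equation}
\label{eq:tier}
|B^+\cap[t]|\leq|B\cap[t]|\leq|B^-\cap[t]|\qquad(0\leq t\leq n).
\end{equation}
Conversely, a set $B\subseteq E$ satisfying~\eqref{eq:tier} has the size
of a base and obeys every prefix bound that $B^-$ obeys. It is therefore
a base. If $E$ misses $\Delta$, it follows that $B^-$ is the only base.
Otherwise the two bounds in~\eqref{eq:tier} coincide for $t<\min J_E$
and for $t\geq\max J_E$, so all bases agree outside $J_E$. Hence an
optimal set agrees with $X^-$ outside $U$, and summing~\eqref{eq:tier}
over the tiers gives~\eqref{eq:between}.

Now suppose that $X$ satisfies the two conditions of the theorem. Then
$X$, $X^-$, and $X^+$ agree outside $U$. In particular, $X$ meets each
tier that misses $\Delta$ in its base. Let $E$ be any other tier, with
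$J_E=\{u,\ldots,v\}$. Since the intervals are disjoint, the bounds
in~\eqref{eq:between} coincide at $t=u-1$ and at $t=v$. For the same
reason, the three sets agree on $J_E\setminus E$ and on
$E\setminus J_E$. Subtracting these common contributions
from~\eqref{eq:between} gives~\eqref{eq:tier} for $B=X\cap E$ and
$t\in J_E$, with equality at $t=v$. It follows that~\eqref{eq:tier}
holds for all $t$. So $X$ meets every tier in a base.
\end{proof}

In the terminology of Bonin, de Mier, and Noy~\cite{BMN03}, the optimal
sets restricted to $U$ are the bases of a lattice path matroid whose
ground set is in EDF order. The sets $X^-$ and $X^+$ give its two
bounding paths.

\section{Unsorted Deadlines}
\label{sec:lower}

A linear decision tree branches at each node on the sign of an affine
function of the input. For fixed $n$, a deterministic algorithm that
only adds, subtracts, and compares its real inputs unfolds into such a
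tree. The lower bound below uses the standard fact that the inputs
reaching a given leaf form a convex set.

\begin{theorem}
\label{thm:lower}
Let $4\leq m\leq n$. For $n$ jobs in arbitrary order with at most $m$
distinct deadlines, the greedy set can be computed in $O(n\log m)$ time.
Every linear decision tree that decides, on all such inputs, whether all
jobs can be on time has depth $\Omega(n\log m)$. This holds even for a
suitable fixed vector of processing times.
\end{theorem}
\begin{proof}
For the upper bound, sort the jobs using a balanced search tree with one
node for each distinct deadline, and apply Theorem~\ref{thm:main}.

For the lower bound, put $k=\lfloor\sqrt m\rfloor\geq2$,
$q=\lfloor n/k\rfloor-1\geq n/(3k)$, and $P=kq$. Take $P$ jobs of length
one, which we call \emph{movable}. Divide the other $n-P\geq k$ jobs
into $k$ nonempty groups. Group $a$ has total processing time $P-q$ and
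common deadline $aP-q$. For each map $f:[P]\to[k]$ that takes every
value exactly $q$ times, form an input by giving movable job $i$ the
deadline $f(i)P$. The work due by time $aP-q$ is then exactly $aP-q$,
and the work due by time $aP$ is exactly $aP$. So all jobs can be on
time. There are $2k\leq m$ distinct deadlines.

Suppose that two different maps $f$ and $f'$ lead to the same leaf. Then
so does the convex combination of their inputs with coefficients $1-1/k$
and $1/k$. In this combination, movable job $i$ has deadline
\[
f(i)P+\bigl(f'(i)-f(i)\bigr)q.
\]
All deadlines are positive multiples of $q$ that are at most $k^2q$, so
at most $m$ of them are distinct. The maps $f$ and $f'$ have the same
sum, so there is a job $j$ with $f'(j)<f(j)$. Put $a=f(j)$. Job $j$ is
now due by time $aP-q$. Every movable job $i$ with $f(i)<a$ is due by
time $(a-1)P+(k-1)q=aP-q$ as well. The work due by that time is
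therefore at least
\[
a(P-q)+(a-1)q+1=aP-q+1,
\]
and the tree gives a wrong answer on this input.

Thus different maps lead to different leaves. There are at least
$(k!)^q$ maps, so the depth is at least $q\log_3(k!)=\Omega(n\log m)$.
\end{proof}

\section{Concluding Remarks}
\label{sec:concs}

Moore's greedy algorithm is defined by the order of the processing
times, yet its output can be found without learning that order. Once the
deadlines are sorted, linear time suffices to compute one greedy output,
and also to describe all of them. The link between the discrete problem
and its relaxation is the rank rule, which reduces all dependence on
earlier decisions to a single carried number.

Our algorithm is offline, and we have not tried to make its constants
small. If jobs arrive in SJF order with unsorted deadlines and must be
decided on arrival, the search tree of~\cite{MP26} remains the
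appropriate tool. Indeed, Theorem~\ref{thm:lower} with $m=n$ shows that
its logarithmic cost per job is optimal for linear decision trees. We do
not know whether the linear bound extends to similarly ordered release
dates and deadlines, for which Lawler~\cite{Lawler83} gave an
$O(n\log n)$-time algorithm.

\begin{thebibliography}{99}

\bibitem{BGK26}
B.~A. Berendsohn, E.~Gorbachev, and L.~Kozma.
The sync heap: Delete first, ask questions later.
arXiv:2608.07134, 2026.

\bibitem{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection.
\emph{Journal of Computer and System Sciences}, 7, 1973.

\bibitem{BMN03}
J.~Bonin, A.~de~Mier, and M.~Noy.
Lattice path matroids: Enumerative aspects and Tutte polynomials.
\emph{Journal of Combinatorial Theory, Series A}, 104, 2003.

\bibitem{Chazelle00}
B.~Chazelle.
The soft heap: An approximate priority queue with optimal error rate.
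\emph{Journal of the ACM}, 47, 2000.

\bibitem{Edmonds70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}. Gordon and
Breach, 1970.

\bibitem{Fujishige05}
S.~Fujishige.
\emph{Submodular Functions and Optimization}.
Elsevier, second edition, 2005.

\bibitem{Gorgens}
M.~G\"orgens.
Answer on Computer Science Stack Exchange,
\url{https://cs.stackexchange.com/a/171695}, as reported
in~\cite{BGK26}.

\bibitem{HPVW95}
A.~M.~A. Hariri, C.~N. Potts, and L.~N. Van~Wassenhove.
Single machine scheduling to minimize total weighted late work.
\emph{ORSA Journal on Computing}, 7, 1995.

\bibitem{KTZ13}
H.~Kaplan, R.~E. Tarjan, and U.~Zwick.
Soft heaps simplified.
\emph{SIAM Journal on Computing}, 42, 2013.

\bibitem{Lawler76}
E.~L. Lawler.
Sequencing to minimize the weighted number of tardy jobs.
\emph{RAIRO Recherche Op\'erationnelle}, 10, 1976.

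\bibitem{Lawler83}
E.~L. Lawler.
Scheduling a single machine to minimize the number of late jobs.
Technical Report UCB/CSD-83-139, University of California, Berkeley,
1983.

\bibitem{LinWang07}
Y.~Lin and X.~Wang.
Necessary and sufficient conditions of optimality for some classical
scheduling problems.
\emph{European Journal of Operational Research}, 176, 2007.

\bibitem{MP26}
D.~M. Menezes and C.~G. Plaxton.
Moore's greedy algorithm for minimizing the number of late jobs:
Structure and implementation.
arXiv:2607.16347, 2026.

\bibitem{Moore68}
J.~M. Moore.
An $n$ job, one machine sequencing algorithm for minimizing the number
of late jobs.
\emph{Management Science}, 15, 1968.

\bibitem{PVW88}
C.~N. Potts and L.~N. Van~Wassenhove.
Algorithms for scheduling a single machine to minimize the weighted
number of late jobs.
\emph{Management Science}, 34, 1988.

\bibitem{ZhaoYuan19}
Q.~Zhao and J.~Yuan.
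A note on single-machine scheduling to tradeoff between the number of
tardy jobs and the start time of machine.
\emph{Operations Research Letters}, 2019.

\bibitem{ZhaoYuan21}
Q.~Zhao and J.~Yuan.
Scheduling to tradeoff between the number and the length of accepted
jobs.
\emph{Theoretical Computer Science}, 2021.

\end{thebibliography}

\end{document}
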